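\documentclass[11pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cost}{Cost}

\title[Order-optimal projection counts]{Order-optimal projection counts for best approximation from convex sets with independent normal spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{best approximation; relaxed cutter operator; string averaging; generalized relaxation; oracle complexity}
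\subjclass[2020]{90C25; 47J25; 65Y20}

\begin{document}

\begin{abstract}
We determine, up to absolute constants, how many projections onto each of $m$ closed convex sets are needed to approximate the point of their intersection nearest to a given point. The sets are arbitrary, except that their normals lie in known independent subspaces $N_1,\dots,N_m$. Linear algebra with these subspaces is not counted. If $\theta_i>0$ is the angle between $N_i$ and the sum of the other subspaces, then the count for the $i$th set, at relative root mean square error $\varepsilon\le1/2$, is of order
\[
1+\frac{\ln(1/\varepsilon)}{\artanh(\sin\theta_i)}.
\]
One randomized method attains this order in expectation for all $i$ at once, in any Hilbert space. The matching lower bound holds for every finite dimensional configuration of subspaces and all dimension-free randomized methods, in the worst case over the sets and over the number of orthogonal copies of the configuration. When the angles are small, a single random string of operators, which are relaxed cutters in the mean, comes within a factor $2+o(1)$ of the optimal total count.
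\end{abstract}

\maketitle

\section{Introduction}

This paper concerns projection methods for closed convex sets $C_1,\dots,C_m$ in a Hilbert space. The string averaging scheme \cite{CEH} composes operators along strings and averages the endpoints. Generalized relaxation \cite{C,CC} then lengthens the resulting step. Nikazad and Mirzapour \cite{NM} combine the two ideas for strictly relaxed cutter operators. Their method leaves the user to choose strings, weights and relaxation parameters. They compare several choices by estimates of the error reduction, and they point out that these estimates do not tell how to select the relaxation parameters.

Behind such comparisons lies a more basic question. For a given block structure, how fast can any method reduce the error, and how often must it visit each block? We answer this question for the best approximation problem with independent blocks. The model case is
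\begin{equation}\label{model}
\text{minimize }\|x-x^0\|\quad\text{subject to}\quad A_ix\in Q_i,\quad i=1,\dots,m,
\end{equation}
where the $A_i$ are the row blocks of a known matrix of full row rank and the $Q_i$ are arbitrary nonempty closed convex sets. If the $Q_i$ are points, the solution is the limit of the block iterations in \cite[Section 4.1]{NM}. We count projections onto the sets $C_i=\{x:A_ix\in Q_i\}$ and we do not count linear algebra. This is the relevant measure when the matrix can be factorized once and the projections are expensive.

Let $\theta_i$ be the angle between the row space of $A_i$ and the span of all other rows, and put $\ell_i=\artanh(\sin\theta_i)$. We prove that relative root mean square error $\varepsilon\le1/2$ requires, and can be reached with, an expected number of order
\begin{equation}\label{answer}
1+\frac{\ln(1/\varepsilon)}{\ell_i}
\end{equation}
of projections onto $C_i$. The constants are absolute. The lower bound is a dimension-free one: the unknowns may be vectors of arbitrary length $d$, and the total number of projections must be bounded independently of $d$. It holds for each fixed matrix, and not only for the worst matrix in a class.

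Two consequences deserve mention. First, the optimal count is governed by these $m$ angles and not by the condition number. There are matrices for which it is $O(m)$ per digit, while the standard guarantees for accelerated randomized coordinate methods and for optimally scaled Douglas--Rachford splitting are of order $m^{3/2}$ and $m^2$. Second, there is no trade-off between the sets. One method is optimal up to a constant, whatever the prices of the individual projections are.

The basic step has a simple description. We compute a correction of Dykstra type \cite{BD}, but we do not move along it. We move along a combination of the correction and its dual vector, which for a hyperplane is their bisector. Such a step can increase the error. If the index is drawn with the right probabilities, however, the step satisfies the relaxed cutter inequality in the mean, with an extra term that gives linear convergence.

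Section \ref{pre} fixes the setting. Section \ref{main} contains the algorithms, the lower bound and a comparison with known estimates. In Section \ref{apl} we treat block systems, and we obtain an upper bound for linearly regular feasibility problems without any independence assumption.

\section{Preliminaries and Notations}\label{pre}

Let $H$ be a real Hilbert space with identity $Id$, and let $P_K$ denote the projection onto a nonempty closed convex set $K$. We use the inequality
\begin{equation}\label{firm}
\ip{P_Ku-P_Kv}{(u-P_Ku)-(v-P_Kv)}\ge0,\qquad u,v\in H,
\end{equation}
which is equivalent to the nonexpansiveness of $2P_K-Id$. An operator $T$ is an \emph{$\alpha$-relaxed cutter} if $\alpha\ip{Tx-x}{z-x}\ge\|Tx-x\|^2$ for all $x$ and all fixed points $z$, see \cite{C}.

\begin{definition}\label{config}
Let $N_1,\dots,N_m$, $m\ge2$, be nonzero closed subspaces of $H$. Define $\theta_i\in[0,\pi/2]$ by
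\[
s_i=\sin\theta_i=\inf\Big\{\dist\Big(a,\sum_{j\ne i}N_j\Big):a\in N_i,\ \|a\|=1\Big\}.
\]
We call $\mathcal N=(N_1,\dots,N_m)$ a \emph{configuration} if all $s_i$ are positive. In finite dimensions this means that the sum of the $N_i$ is direct. Nonempty closed convex sets $C_1,\dots,C_m$ are \emph{admissible} if $C_i+N_i^\perp=C_i$ for all $i$.
\end{definition}

Until Section \ref{feas} we fix a configuration. We write
\[
\ell_i=\artanh s_i,\qquad q_i=e^{-\ell_i},\qquad
\Lambda=\sum_{i=1}^m\frac1{\ell_i},\qquad S=\sum_{i=1}^m\Big(1+\frac1{s_i}\Big).
\]
If $s_i=1$, then $\ell_i=\infty$, $1/\ell_i=q_i=0$ and $q_i^0=1$. From $s_i=\tanh\ell_i$ we get
\begin{equation}\label{trig}
\cos\theta_i=\frac{2q_i}{1+q_i^2},\qquad 1-s_i=q_i\cos\theta_i,\qquad
\cot\theta_i\le\frac1{\ell_i}\le\frac1{s_i}\le1+\frac1{\ell_i}.
\end{equation}
In particular $\Lambda\le S\le\Lambda+2m$.

Let $\Pi_i=P_{N_i}$. For admissible sets, membership of $u$ in $C_i$ depends only on $\Pi_iu$, and
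\begin{equation}\label{cyl}
P_{C_i}u-u=P_{C_i}\Pi_iu-\Pi_iu\in N_i .
\end{equation}
If $a_j\in N_j$ for all $j$, then $\|\sum_ja_j\|\ge s_i\|a_i\|$. Hence $H_0=N_1+\dots+N_m$ is a closed direct sum. Let $D_ix$ be the component in $N_i$ of $x\in H_0$, and put $D_i=0$ on $H_0^\perp$. Then $\|D_i\|=1/s_i$ and $\sum_iD_ix=x$ on $H_0$. For $a\in N_i$, the \emph{dual vector} $D_i^*a$ lies in $H_0$ and satisfies
\begin{equation}\label{dual}
\Pi_iD_i^*a=a,\qquad \Pi_jD_i^*a=0\quad(j\ne i).
\end{equation}
Expanding the square gives
\begin{equation}\label{bisect}
\|a\pm s_iD_i^*a\|^2\le2(1\pm s_i)\|a\|^2,\qquad a\in N_i .
\end{equation}

If $c_i\in C_i$, then $\sum_iD_i^*\Pi_ic_i$ belongs to $C=\bigcap_iC_i$. Thus a feasible point is easy to find, and our problem is to compute $x^*=P_Cx^0$. After a translation we assume that $x^0=0$.

\begin{lemma}\label{opt}
We have $x^*\in H_0$ and $P_{C_i}(x^*-s_iD_ix^*)=x^*$ for all $i$.
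\end{lemma}

\begin{proof}
The first claim holds because $C+H_0^\perp=C$. Let $c\in C_i$. By \eqref{dual}, the point $x^*+D_i^*\Pi_i(c-x^*)$ lies in $C$. Since $x^*=P_C0$,
\[
0\le\ip{x^*}{D_i^*\Pi_i(c-x^*)}=\ip{D_ix^*}{c-x^*}.
\]
So $-D_ix^*$ is an outer normal of $C_i$ at $x^*$, which is the second claim.
\end{proof}

\begin{definition}\label{method}
A \emph{projection method} knows the configuration and learns about the sets only through calls $(i,u)\mapsto P_{C_i}u$. Each call, the decision to stop and the output $\hat x$ are arbitrary measurable functions of the earlier answers and of a random seed. We denote by $\nu_i$ the number of calls with index $i$. The method is \emph{$\varepsilon$-accurate} if
\[
\Ex\|\hat x-x^*\|^2\le\varepsilon^2\|x^0-x^*\|^2\quad\text{for all admissible sets.}
\]
\end{definition}

This class contains string averaging of relaxed projections with any strings, weights and step size function. It also contains methods with momentum or unlimited memory.

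For a configuration $\mathcal N$ in $\R^n$, let $\mathcal N^d=(N_i\otimes\R^d)_{i=1}^m$ be the configuration in $\R^n\otimes\R^d$ made of $d$ orthogonal copies of $\mathcal N$. It has the same angles, since $\|D_i\otimes Id\|=\|D_i\|$. Admissible sets for $\mathcal N^d$ need not be products.

\begin{definition}\label{cost}
A \emph{dimension-free method} for $\mathcal N$ consists of a projection method for each $\mathcal N^d$, with the total number of calls bounded by some $M$ independent of $d$. Given prices $\omega_i\ge0$, its \emph{cost} is the supremum of $\Ex\sum_i\omega_i\nu_i$ over all $d$ and all admissible sets. We write $\Cost(\mathcal N,\omega,\varepsilon)$ for the infimum of the costs of dimension-free methods that are $\varepsilon$-accurate for every $d$.
\end{definition}

\section{Main result}\label{main}

We begin with the closest earlier work. Rate estimates for cyclic projections in terms of angles go back to \cite{SSW}. Tight estimates for Kaczmarz's method are given in \cite{YD}, and polynomial acceleration for two manifolds is studied in \cite{ZC}. For general convex sets, problem \eqref{model} can be solved by accelerated randomized coordinate methods \cite{AQRY,LLX}, which include an accelerated random Dykstra algorithm \cite{NF}, or by Douglas--Rachford and Peaceman--Rachford splitting \cite{GB,LM}. The guarantees of these methods for \eqref{model} involve extreme eigenvalues, see Section \ref{disc}. Matching upper and lower bounds are known for finite sums \cite{D,HLOY,LZ,WS}, which correspond to one family of configurations, see Section \ref{feas}. We know of no earlier result of this kind for an arbitrary configuration.

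Several of our tools are borrowed. Obtaining a cut from the monotonicity inequality \eqref{firm} is the idea of projective splitting \cite{ES}. Section \ref{each} uses reflections as in \cite{LM} and a variance reduced estimator as in \cite{JZ}. The benefit of refreshing such an estimator rarely was found in \cite{HLOY}. The lower bound uses a chain in the tradition of \cite{NY}, a direct sum as in \cite{LZ,WS}, and a simulation of adaptive queries by Gaussian vectors similar to that of \cite{CDLLN}.

\subsection{Random strings}\label{strings}

For $x\in H_0$ and $\alpha\in(0,2]$ define
\begin{align}
r_i(x)&=P_{C_i}(x-s_iD_ix)-x,\nonumber\\
T_i(x)&=x+\frac{\alpha}{2(1+s_i)}\big(r_i(x)+s_iD_i^*r_i(x)\big).\label{Ti}
\end{align}
By \eqref{cyl} we have $r_i(x)\in N_i$, so $T_i$ maps $H_0$ into itself. One evaluation costs one projection. Put $p_i=(1+1/s_i)/S$.

\begin{algorithm}\label{alg1}
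\emph{Initialization:} $x^0=0$.

\emph{Iterative Step:} Draw $i_k$ with the probabilities $p_1,\dots,p_m$, independently of the past, and set $x^{k+1}=T_{i_k}(x^k)$.
\end{algorithm}

The next lemma shows that the random operator is an $\alpha$-relaxed cutter in the mean with respect to $x^*$.

\begin{lemma}\label{cutter}
Let $x\in H_0$ and $\varphi(x)=\frac1{2S}\sum_i\|r_i(x)\|^2/s_i$. Then
\begin{align}
\sum_ip_i\ip{T_ix-x}{x^*-x}&\ge\alpha\varphi(x)+\frac{\alpha}{2S}\|x-x^*\|^2,\label{c1}\\
\sum_ip_i\|T_ix-x\|^2&\le\alpha^2\varphi(x).\label{c2}
\end{align}
\end{lemma}

\begin{proof}
Write $e=x-x^*$, $r_i=r_i(x)$ and $h_i=r_i+s_iD_i^*r_i$. Apply \eqref{firm} to the points $x-s_iD_ix$ and $x^*-s_iD_ix^*$. By Lemma \ref{opt} we obtain $\ip{e+r_i}{s_iD_ie+r_i}\le0$, that is,
\[
-\ip{h_i}{e}\ge\|r_i\|^2+s_i\ip{e}{D_ie}.
\]
Now $p_i(T_ix-x)=\alpha h_i/(2Ss_i)$. We multiply the last inequality by $\alpha/(2Ss_i)$ and sum over $i$. The terms $\ip{e}{D_ie}$ may be negative, but their sum is $\|e\|^2$. This proves \eqref{c1}. By \eqref{bisect}, $p_i\|T_ix-x\|^2\le\alpha^2\|r_i\|^2/(2Ss_i)$, which gives \eqref{c2}.
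\end{proof}

\begin{theorem}\label{thm1}
For any configuration, any admissible sets and $\alpha\in(0,2]$, Algorithm \ref{alg1} satisfies
\[
\Ex\|x^k-x^*\|^2\le\Big(1-\frac\alpha S\Big)^k\|x^0-x^*\|^2 .
\]
For $\alpha=2$ it is $\varepsilon$-accurate after $\lceil S\ln(1/\varepsilon)\rceil$ projections.
\end{theorem}

\begin{proof}
Expanding the square and using Lemma \ref{cutter}, we get
\begin{equation}\label{onestep}
\sum_ip_i\|T_ix-x^*\|^2\le\Big(1-\frac\alpha S\Big)\|x-x^*\|^2-\alpha(2-\alpha)\varphi(x).
\end{equation}
The claims follow by induction and from $1-2/S\le e^{-2/S}$.
\end{proof}

\subsection{Generalized relaxation}\label{relax}

We next run several strings in parallel. For this and for Section \ref{each} we need two linear operators. Let $\mathbf N=N_1\times\dots\times N_m$ carry the product inner product, and let $\iota_i:N_i\to\mathbf N$ be the inclusions. Define $\mathcal A,\mathcal B,V,W:H_0\to\mathbf N$ by
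\[
(\mathcal Ax)_i=s_i^{-1/2}\Pi_ix,\qquad(\mathcal Bx)_i=s_i^{1/2}D_ix,\qquad
V=\frac{\mathcal A+\mathcal B}2,\qquad W=\frac{\mathcal A-\mathcal B}2 .
\]
Since $\mathcal A^*v=\sum_is_i^{-1/2}v_i$, we have $\mathcal B=(\mathcal A^*)^{-1}$. Therefore
\begin{equation}\label{VW}
V^*V-W^*W=Id,\qquad VV^*-WW^*=Id,\qquad V^*W=W^*V .
\end{equation}
In particular $V$ is invertible and $\|V\|\ge1$. For $a\in N_i$,
\begin{equation}\label{cols}
V^*\iota_ia=\frac{a+s_iD_i^*a}{2\sqrt{s_i}},\qquad W^*\iota_ia=\frac{a-s_iD_i^*a}{2\sqrt{s_i}} .
\end{equation}

\begin{theorem}\label{thm2}
Let $U_1,\dots,U_E$ be compositions of $b$ operators \eqref{Ti} each, with all indices drawn independently with the probabilities $p_i$, and with $\alpha=2S/(S+4Eb\|V\|^2)$. Let $T=\frac1E\sum_tU_t$. For $x\in H_0$, the generalized relaxation $x^+=x+\sigma(Tx-x)$ with $\sigma=E$ satisfies
\[
\Ex\|x^+-x^*\|^2\le\Big(1-\frac{3Eb}{4(S+4Eb\|V\|^2)}\Big)\|x-x^*\|^2 .
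\]
\end{theorem}

\begin{proof}
Let $u^0=x,u^1,\dots,u^b$ be the points of one string. Put $e=x-x^*$, $\Delta=u^b-x$, $\Phi=\sum_{k<b}\Ex\varphi(u^k)$ and $\Gamma=\|e\|^2-\Ex\|e+\Delta\|^2$. Since the strings are independent,
\[
\Ex\|x^+-x^*\|^2=\|e\|^2-E\Gamma+E(E-1)\|\Ex\Delta\|^2 .
\]
By \eqref{cols}, $\sum_ip_i(T_iu-u)=\frac\alpha SV^*v$ with $v_i=r_i(u)/\sqrt{s_i}$, and $\|v\|^2=2S\varphi(u)$. Hence $\|\Ex\Delta\|^2\le2b\alpha^2\|V\|^2\Phi/S$. The choice of $\alpha$ and \eqref{onestep} give
\[
E\|\Ex\Delta\|^2\le\tfrac12\alpha(2-\alpha)\Phi\le\tfrac12\Gamma .
\]
Thus $\Ex\|x^+-x^*\|^2\le\|e\|^2-E\Gamma/2$. Finally $b\alpha/S\le1/2$, so \eqref{onestep} also gives
\[
\Gamma\ge\big(1-(1-\alpha/S)^b\big)\|e\|^2\ge\frac{3b\alpha}{4S}\|e\|^2 .\qedhere
\]
\end{proof}

As long as $Eb\le S/\|V\|^2$, the factor is at most $1-3Eb/(20S)$. In this range $E$ parallel strings have, up to a constant, the same guarantee per projection as one long string.

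\subsection{The count for each set}\label{each}

Algorithm \ref{alg1} visits $C_i$ about $(1+1/s_i)\ln(1/\varepsilon)$ times. This has the order \eqref{answer} when $\theta_i$ stays away from $\pi/2$. A nearly orthogonal block should be visited less often. We cannot simply freeze such blocks between visits, because many of them together can be strongly coupled. We therefore keep old information about each block and correct it by rare random samples.

Define $R:\mathbf N\to\mathbf N$ and $g:H_0\to\mathbf N$ by
\[
(Rv)_i=s_i^{-1/2}P_{C_i}\big(2s_i^{1/2}v_i\big)-v_i,\qquad g(z)=R(Vz)-Wz .
\]
Each component of $R$ is a rescaled reflection, so $R$ is nonexpansive. The component $g_i(z)$ costs one projection onto $C_i$. Put $z^*=V^{-1}Wx^*$ and $g^*=g(z^*)$.

\begin{lemma}\label{glemma}
We have $W^*g^*=z^*$ and $\|z^*\|^2+\|g^*\|^2=\|x^*\|^2$. If $z\in H_0$, $e=z-z^*$ and $\delta=g(z)-g^*$, then
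\begin{align}
2\ip{We}{\delta}&\le\|e\|^2-\|\delta\|^2,\label{g1}\\
\|V^{-1}R(Vz)-x^*\|^2&\le\|e\|^2+\|\delta\|^2 .\label{g2}
\end{align}
\end{lemma}

\begin{proof}
Lemma \ref{opt} and \eqref{cyl} give $P_{C_i}(\Pi_ix^*-s_iD_ix^*)=\Pi_ix^*$. Hence $R(Wx^*)=\mathcal Ax^*-Wx^*=Vx^*$, and so $g^*=Vx^*-Wz^*$. Using \eqref{VW} and $Vz^*=Wx^*$, we find
\[
V^*g^*=V^*Vx^*-W^*Wx^*=x^*,\qquad W^*g^*=V^*Vz^*-W^*Wz^*=z^* .
\]
The norm identity now follows from $VV^*-WW^*=Id$.

Next, $R(Vz)-Vx^*=\delta+We$. Since $R$ is nonexpansive,
\[
\|\delta+We\|^2\le\|Ve\|^2=\|We\|^2+\|e\|^2,
\]
which is \eqref{g1}. The linear map $(\delta,e)\mapsto V^{-1}(\delta+We)$, multiplied by its adjoint, gives $V^{-1}(Id+WW^*)(V^*)^{-1}=Id$. Its norm is therefore one, which proves \eqref{g2}.
\end{proof}

For $\varepsilon\in(0,1)$ we set
\begin{gather*}
\eta=\frac1{8+4\sum_i\cot\theta_i},\qquad\gamma=\frac1{1-\eta},\qquad\rho_i=4\eta\cot\theta_i,\\
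\tau_i=\Big\lceil\frac{\ell_i}{2\ln\gamma}\Big\rceil,\qquad
\bar k=\Big\lceil\frac{4\ln(2/\varepsilon)}{\ln\gamma}\Big\rceil,\qquad
\mu_k=\eta\gamma^{k+1}=\gamma^{k+1}-\gamma^k .
\end{gather*}
Note that $\eta\le1/8$, $\gamma\le8/7$ and $\sum_i\rho_i<1$. For each $i$ we cut the steps $k=0,1,\dots$ into consecutive \emph{$i$-windows} of length $\tau_i$. If $\ell_i=\infty$, there is only one $i$-window.

\begin{algorithm}\label{alg2}
All random choices below are independent.

\emph{Initialization:} $z^0=0$. For each $i$, mark one step of each finite $i$-window uniformly at random.

\emph{Iterative Step} ($0\le k<\bar k$): Put $\hat g_i^k=0$ if $k$ lies in the first $i$-window. Otherwise put $\hat g^k_i=g_i(z^j)$, where $j$ is the marked step of the preceding $i$-window. With probability $\rho_i$ choose the index $i$ and set
\[
\tilde g^k=\hat g^k+\rho_i^{-1}\iota_i\big(g_i(z^k)-\hat g_i^k\big).
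\]
With the remaining probability set $\tilde g^k=\hat g^k$. Compute
\[
z^{k+1}=(1-\eta)z^k+\eta W^*\tilde g^k .
\]

\emph{Output:} $\hat x=V^{-1}R(Vz^J)$, where $J=k$ with probability $\mu_k/(\gamma^{\bar k}-1)$ for $0\le k<\bar k$.
\end{algorithm}

A marked value is not used until its window has ended. This delay provides the independence needed in the next proof.

\begin{theorem}\label{thm3}
For any configuration and $\varepsilon\in(0,1)$, Algorithm \ref{alg2} is $\varepsilon$-accurate, and
\[
\Ex\nu_i\le1+\frac{30\ln(2/\varepsilon)}{\ell_i},\qquad i=1,\dots,m .
\]
Its total number of calls is bounded in terms of the angles and $\varepsilon$ alone.
\end{theorem}

\begin{proof}
Write $e^k=z^k-z^*$, $\delta^k=g(z^k)-g^*$ and $\hat\delta^k=\hat g^k-g^*$. By \eqref{cols}, \eqref{bisect} and \eqref{trig},
\begin{equation}\label{small}
\|W^*\iota_ia\|^2\le\frac{1-s_i}{2s_i}\|a\|^2=\frac{\rho_iq_i}{8\eta}\|a\|^2,\qquad a\in N_i .
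\end{equation}
In particular $W^*\iota_i=0$ if $\rho_i=0$. Hence, given $z^k$ and $\hat g^k$, the vector $\xi=W^*(\tilde g^k-g^*)$ has mean $W^*\delta^k$. By \eqref{small}, its variance is at most $\frac1{8\eta}\sum_iq_i\|\delta_i^k-\hat\delta_i^k\|^2$. The Cauchy--Schwarz inequality, \eqref{small} and $\sum_i\rho_i\le1$ give $\|W^*\delta^k\|^2\le\frac1{8\eta}\sum_iq_i\|\delta^k_i\|^2$. Therefore
\[
\eta^2\,\Ex\|\xi\|^2\le\frac\eta8\sum_iq_i\big(3\Ex\|\delta_i^k\|^2+2\Ex\|\hat\delta_i^k\|^2\big).
\]
Since $W^*g^*=z^*$, we have $e^{k+1}=(1-\eta)e^k+\eta\xi$. We expand the square and use \eqref{g1}, $q_i\le1$ and $1-\eta\ge7/8$ to obtain
\begin{equation}\label{rec}
\Ex\|e^{k+1}\|^2\le(1-\eta)\Ex\|e^k\|^2-\frac\eta2\Ex\|\delta^k\|^2+\frac\eta4\sum_iq_i\Ex\|\hat\delta_i^k\|^2 .
\end{equation}

We next estimate the last term. Fix $i$ with $q_i>0$. The definition of $\tau_i$ gives
\[
q_i\gamma^{\tau_i}\le q_i\gamma^{2\tau_i-1}\le\gamma .
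\]
In the first $i$-window we have $\hat\delta_i^k=-g_i^*$, and the weights $\mu_k$ of that window sum to less than $\gamma^{\tau_i}$. The iterates $z^j$ with $j$ in an $i$-window do not depend on the mark of that window. So for $k\ge\tau_i$,
\[
\Ex\|\hat\delta_i^k\|^2=\frac1{\tau_i}\sum_j\Ex\|\delta_i^j\|^2,
\]
where $j$ runs through the $i$-window preceding that of $k$. Here $\mu_k\le\gamma^{2\tau_i-1}\mu_j$, and each $j$ occurs for at most $\tau_i$ values of $k$. It follows that, for every $l\le\bar k$,
\begin{equation}\label{stale}
q_i\sum_{k<l}\mu_k\Ex\|\hat\delta^k_i\|^2\le\gamma\|g_i^*\|^2+\gamma\sum_{k<l}\mu_k\Ex\|\delta_i^k\|^2 .
\end{equation}
This is trivially true when $q_i=0$.

Multiply \eqref{rec} by $\gamma^{k+1}$ and sum over $k<l$. By \eqref{stale}, $\gamma/4\le2/7$ and Lemma \ref{glemma},
\[
\gamma^l\,\Ex\|e^l\|^2+\frac3{14}\sum_{k<l}\mu_k\Ex\|\delta^k\|^2\le\|z^*\|^2+\frac27\|g^*\|^2\le\|x^*\|^2 .
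\]
Put $t=\bar k\ln\gamma$. Then $\bar k\eta\le t$ and $2<4\ln(2/\varepsilon)\le t\le5\ln(2/\varepsilon)$. The last estimate gives $\sum_{k<\bar k}\mu_k\Ex\|e^k\|^2\le\bar k\eta\gamma\|x^*\|^2$. Using \eqref{g2}, we conclude that
\[
\Ex\|\hat x-x^*\|^2\le\frac{8t/7+14/3}{e^t-1}\|x^*\|^2\le\frac{4t}{e^t-1}\|x^*\|^2
\le4e^{-t/2}\|x^*\|^2\le\varepsilon^2\|x^*\|^2 .
\]

It remains to count the calls with index $i$. The random corrections use on average $\bar k\rho_i\le4t\cot\theta_i\le4t/\ell_i$ calls. At most $\bar k/\tau_i\le2t/\ell_i$ marked values are needed, and the output takes one call. The sum is at most $1+6t/\ell_i$. The total number of calls never exceeds $(m+1)\bar k+m$.
\end{proof}

\begin{remark}\label{resolvent}
About $P_{C_i}$ we have used only \eqref{firm}, \eqref{cyl} and Lemma \ref{opt}. Let $B_i$ be maximal monotone operators on $N_i$, and let $x^*$ solve $0\in x+\sum_iB_i(\Pi_ix)$. Then $-D_ix^*\in B_i(\Pi_ix^*)$, and the operators $(Id+s_iB_i)^{-1}\Pi_i+(Id-\Pi_i)$ have these three properties. So Theorems \ref{thm1}, \ref{thm2} and \ref{thm3} hold for resolvents, and in particular for proximal maps.
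\end{remark}

\subsection{Lower bound}\label{lower}

We now let $H=\R^n$. Let $f_1,f_2,\dots$ be the standard basis of the space of square summable sequences. For even $L$ define subspaces of $\R^L=\spn\{f_1,\dots,f_L\}$ by
\begin{align*}
X&=\spn\{f_1,\ f_2+f_3,\ \dots,\ f_{L-2}+f_{L-1}\},\\
Y&=\spn\{f_1+f_2,\ f_3+f_4,\ \dots,\ f_{L-1}+f_L\}.
\end{align*}
The space $\spn\{f_l:l\le2\nu\}\cap\R^L$ is invariant under $P_Y$, and $P_X$ maps it into $\spn\{f_l:l\le2\nu+1\}$. We give $X$ to one set and $Y$ to all the others. Progress along the chain is then impossible without calls to the first set.

\begin{lemma}\label{chain}
For each $i$ and each even $L$ there is a unit vector
\[
y_i=\sum_{l=1}^Ly_{i,l}\otimes f_l\in N_i\otimes X+\sum_{j\ne i}N_j\otimes Y
\]
with the following properties:
\begin{itemize}
\item[($i$)] $(\Pi_i\otimes P_X)y_i\in\R^n\otimes f_1$, and $(\Pi_j\otimes P_Y)y_i=0$ for $j\ne i$;
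\item[($ii$)] $\sum_{l>k}\|y_{i,l}\|^2\ge q_i^{2k}-\epsilon_L$ for all $k\ge0$, where $\epsilon_L\to0$ as $L\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $c=\cos\theta_i<1$ and $q=q_i$. Choose unit vectors $a\in N_i$ and $b\in\sum_{j\ne i}N_j$ that maximize $\ip ab$. Then $\Pi_ib=ca$, and the projection of $a$ onto $\sum_{j\ne i}N_j$ is $cb$. Hence $\Pi_ja=c\Pi_jb$ for $j\ne i$. Put
\[
u=\sum_{k\ge0}(c^2P_XP_Y)^kf_1\in X,\qquad v=cP_Yu\in Y,\qquad y=a\otimes u-b\otimes v .
\]
Then $u-cP_Xv=f_1$. Consequently
\[
(\Pi_i\otimes P_X)y=a\otimes f_1,\qquad(\Pi_j\otimes P_Y)y=\Pi_jb\otimes(cP_Yu-v)=0\quad(j\neq i).
\]
So $y\ne0$, and $y_i=y/\|y\|$ satisfies ($i$).

The same construction makes sense for $L=\infty$. The $k$th term of the series has norm at most $c^{2k}$ and does not depend on $L$ once $L\ge2k+2$. Thus $y_i$ converges in norm to its version for $L=\infty$. In that version, $(u,v)$ is the unique solution of $v=cP_Yu$, $u-cP_Xv=f_1$. By \eqref{trig}, this solution is
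\[
s_iu=f_1+\sum_{k\ge1}q^{2k}(f_{2k}+f_{2k+1}),\qquad s_iv=\sum_{k\ge1}q^{2k-1}(f_{2k-1}+f_{2k}).
\]
The coefficient of $f_l$ in $s_iy$ is then $q^{l-1}(a-qb)$ for odd $l$ and $q^{l-1}(qa-b)$ for even $l$. Since $\|a-qb\|=\|qa-b\|$, the normalized tail beyond $k$ has squared norm exactly $q^{2k}$. Norm convergence gives ($ii$), uniformly in $k$.
\end{proof}

\begin{theorem}\label{thm4}
For every configuration $\mathcal N$ in $\R^n$, all prices $\omega_i\ge0$ and $\varepsilon\in(0,1)$,
\[
\Cost(\mathcal N,\omega,\varepsilon)\ge\max\Big\{(1-\varepsilon^2)\sum_i\omega_i,\ \frac12\ln\frac1\varepsilon\,\sum_i\frac{\omega_i}{\ell_i}\Big\}.
\]
This remains true if the sets are known to be affine.
\end{theorem}

\begin{proof}
Consider an $\varepsilon$-accurate dimension-free method with at most $M$ calls and with cost $\mathcal C$. Fix a probability vector $(\pi_i)$, an even $L$ and an integer $K\ge1$. Let $d=mLK$ and identify $\R^d$ with $\R^{mL}\otimes\R^K$.

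\emph{The sets.} We regard $\R^{mL}$ as $m$ orthogonal copies of $\R^L$, with basis $f_{i,l}$. Let $X_j\subset\R^{mL}$ be the sum of $X$ in the $j$th copy and of $Y$ in each other copy. Place the vector $y_i$ of Lemma \ref{chain} in the $i$th copy, fix a unit vector $\zeta\in\R^K$, and put
\[
\bar x=\sum_i\sqrt{\pi_i}\,y_i\otimes\zeta,\qquad\bar C_j=\bar x+(N_j\otimes X_j\otimes\R^K)^\perp .
\]
The unit vector $\bar x$ lies in $\sum_jN_j\otimes X_j\otimes\R^K$. It is therefore the point of least norm in $\bigcap_j\bar C_j$. By Lemma \ref{chain}($i$),
\begin{equation}\label{oracle}
P_{\bar C_j}u=u-(\Pi_j\otimes P_{X_j}\otimes Id)u+a_j\otimes f_{j,1}\otimes\zeta
\end{equation}
for some fixed $a_j\in\R^n$.

Let $O$ be a Haar distributed orthogonal $d\times d$ matrix, independent of the seed. We run the method on the affine sets $C_j=(Id\otimes O)\bar C_j$. They are admissible for $\mathcal N^d$, and $x^*=(Id\otimes O)\bar x$.

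\emph{Revealing the rotation.} A point of $\R^n\otimes\R^d$ consists of $n$ rows in $\R^d$. A call is answered by applying $O^T$ to each row, then \eqref{oracle}, and then $O$ to each row. We reveal $O$ only through these products. At any moment $O$ is known on a subspace $Z$, and initially $Z=\{0\}$.

Given the seed and everything revealed so far, the restriction of $O$ to $Z^\perp$ is a uniformly distributed isometry onto $(OZ)^\perp$. This follows by induction from the invariance of Haar measure. Indeed, under a uniform isometry the image or preimage of a fixed unit vector is uniform on the sphere, and given this vector the isometry between the two orthogonal complements is again uniform.

We may therefore generate the experiment as follows. Draw independent standard Gaussian vectors $G_1,\dots,G_{nM}\in\R^d$ in advance. When a product $O^Tw$ with $w\notin OZ$ is needed, take the next unused $G_k$ and set
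\[
O^TP_{(OZ)^\perp}w=\|P_{(OZ)^\perp}w\|\,\frac{P_{Z^\perp}G_k}{\|P_{Z^\perp}G_k\|}.
\]
This replaces $Z$ by $Z+\R G_k$. A product $Ow$ is generated from fresh randomness and replaces $Z$ by $Z+\R w$. After the method stops, $O$ is completed by an independent uniform isometry.

\emph{What the method can learn.} Each $G_k$ consists of $mL$ vectors in $\R^K$. Let $\mathcal G\subset\R^K$ be the span of all these vectors, for all $k\le nM$. Its law is rotation invariant, so $\Ex\|P_{\mathcal G}\zeta\|^2\le nMmL/K$. With the current counts $\nu_i$, let
\[
F=\spn\{f_{i,l}:1\le i\le m,\ l\le\min(2\nu_i,L)\}.
\]
We claim that after every call
\begin{equation}\label{invariant}
Z\subset F\otimes\R^K+\R^{mL}\otimes\mathcal G .
\end{equation}
Adding a vector $G_k$ to $Z$ preserves \eqref{invariant}. So in a call with index $j$, the rows of the argument of \eqref{oracle} lie in the right-hand side. The operator $P_{X_j}\otimes Id$ leaves $\R^{mL}\otimes\mathcal G$ invariant. In the copies $i\ne j$ the operator $P_{X_j}$ acts as $P_Y$ and preserves the corresponding part of $F$. In the $j$th copy it reaches at most one further basis vector. This vector and $f_{j,1}$ belong to $F$ once $\nu_j$ has been increased. Hence the rows of the value of \eqref{oracle} lie in the updated right-hand side, which proves \eqref{invariant}.

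\emph{The error.} Condition on the seed and on everything revealed when the method stops. Then $\hat x$ and $(Id\otimes OP_Z)\bar x$ are determined. The remaining part $(Id\otimes OP_{Z^\perp})\bar x$ of $x^*$ has mean zero. Hence
\[
\varepsilon^2\ge\Ex\|\hat x-x^*\|^2\ge\Ex\|(Id\otimes P_{Z^\perp})\bar x\|^2 .
\]
By \eqref{invariant}, $Z^\perp$ contains $F^\perp\otimes\mathcal G^\perp$. So the last squared norm is at least
\[
\big(1-\|P_{\mathcal G}\zeta\|^2\big)\sum_i\pi_i\sum_{l>2\nu_i}\|y_{i,l}\|^2 .
\]
The double sum is at most one. Using Lemma \ref{chain}($ii$), we arrive at
\begin{equation}\label{key}
\varepsilon^2\ge\Ex\sum_i\pi_iq_i^{4\nu_i}-\epsilon_L-\frac{nMmL}K .
\end{equation}

Finally we choose $\pi$, and we use $\Ex\sum_i\omega_i\nu_i\le\mathcal C$. If $\Lambda_\omega=\sum_i\omega_i/\ell_i$ is positive, take $\pi_i=\omega_i/(\ell_i\Lambda_\omega)$. By Jensen's inequality, the expectation in \eqref{key} is at least $\exp(-4\mathcal C/\Lambda_\omega)$. If $\sum_i\omega_i$ is positive, take instead $\pi_i=\omega_i/\sum_j\omega_j$. Since $q_i^{4\nu}\ge1-\nu$ for integers $\nu\ge0$, the expectation is at least $1-\mathcal C/\sum_j\omega_j$. Letting first $K\to\infty$ and then $L\to\infty$ gives both bounds.
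\end{proof}

We can now state the main result.

\begin{theorem}\label{mainthm}
For every configuration $\mathcal N$ in $\R^n$, all prices $\omega_i\ge0$ and $\varepsilon\in(0,1/2]$,
\[
\frac3{10}\sum_{i=1}^m\omega_i\Big(1+\frac{\ln(1/\varepsilon)}{\ell_i}\Big)\le\Cost(\mathcal N,\omega,\varepsilon)
\le60\sum_{i=1}^m\omega_i\Big(1+\frac{\ln(1/\varepsilon)}{\ell_i}\Big).
\]
The upper bound is met by Algorithm \ref{alg2}, which does not depend on the prices. If all prices equal one, then also
\[
\frac12\Lambda\ln\frac1\varepsilon\le\Cost(\mathcal N,\omega,\varepsilon)\le\Big\lceil(\Lambda+2m)\ln\frac1\varepsilon\Big\rceil,
\]
and this upper bound is met by Algorithm \ref{alg1} with $\alpha=2$.
\end{theorem}

\begin{proof}
All $\mathcal N^d$ have the same angles, so both algorithms are dimension-free. Combine Theorems \ref{thm1}, \ref{thm3} and \ref{thm4} with the inequalities $S\le\Lambda+2m$, $\ln(2/\varepsilon)\le2\ln(1/\varepsilon)$ and $\max\{\frac34a,\frac12b\}\ge\frac3{10}(a+b)$.
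\end{proof}

If only $\omega_i$ is nonzero, we obtain \eqref{answer}. No fixed number of free calls to the other sets lowers this count by more than a constant factor. If $\Lambda/m\to\infty$, for instance when all angles tend to zero, the ratio of the last two bounds tends to $2$.

\subsection{Error reduction}\label{disc}

We compare Theorem \ref{thm1} with known guarantees. Let $G$ be the Gram operator on $\mathbf N$, defined by $\ip{Gv}v=\|\sum_iv_i\|^2$, and let $\lambda_{\min}\le1\le\lambda_{\max}$ be the endpoints of its spectrum. Let $\kappa$ be the infimum of its condition number over all block diagonal scalings.

The dual of the best approximation problem is the sum of a quadratic with Hessian $G$ and a separable convex function. In the variables $\Pi_ix$, the primal problem has the same form with Hessian $G^{-1}$, whose diagonal blocks have norms $1/s_i^2$. The middle column of Table \ref{tab} lists the resulting guarantees. We omit constants and the logarithms that come from changing the error measure.

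\begin{table}[ht]
\caption{Guaranteed number of projections per unit of $\ln(1/\varepsilon)$.}\label{tab}
\centering\small
\begin{tabular}{lcc}
\toprule
Method & In general & For \eqref{example}\\
\midrule
Accelerated random coordinates, dual \cite{LLX,NF} & $m/\sqrt{\lambda_{\min}}$ & $m^{3/2}$\\
Accelerated random coordinates, primal \cite{AQRY} & $\sqrt{\lambda_{\max}}\sum_i1/s_i$ & $m^{3/2}$\\
Scaled Douglas--Rachford \cite{GB,LM} & $m\sqrt\kappa$ & $m^2$\\
Algorithm \ref{alg1} & $\sum_i1/s_i$ & $m$\\
\bottomrule
\end{tabular}
\end{table}

The last entry of that column never exceeds the others. Indeed, suppose that $a\sum_j\|v_j\|_j^2\le\|\sum_jv_j\|^2\le b\sum_j\|v_j\|_j^2$ for some Hilbert norms $\|\cdot\|_j$ on the $N_j$. Then $\|v_i\|^2\le(b/a)\|\sum_jv_j\|^2$, and so $1/s_i\le\sqrt\kappa$. Similarly $1/s_i\le1/\sqrt{\lambda_{\min}}$.

The gap can be polynomial for all three methods at once. For even $m$ let $u=m^{-1/2}(1,1,\dots,1)^T$ and $v=m^{-1/2}(1,-1,\dots,1,-1)^T$. Let the $N_i$ be spanned by unit vectors with Gram matrix
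\begin{equation}\label{example}
G=\frac1\beta\Big(I+(m-1)uu^T-\Big(1-\frac1m\Big)vv^T\Big),\qquad\beta=2-\frac2m+\frac1{m^2}.
\end{equation}
Inverting the matrix in the outer parentheses interchanges $u$ and $v$. Hence $1/s_i=\beta<2$ and $S<3m$. On the other hand, $\lambda_{\max}=m/\beta$ and $\lambda_{\min}=1/(m\beta)$. Moreover $\kappa=m^2$, because every diagonal quadratic form takes the same value at $u$ and at $v$.

\section{Applications}\label{apl}

We first return to the block systems \eqref{model}. We then remove the independence assumption by means of slack variables.

\subsection{Block iterative methods}\label{block}

Let $A$ have full row rank and row blocks $A_i$. Suppose that $A_iA_i^T=I$, so that a projection onto $C_i$ is one projection onto $Q_i$. Let $\tilde A_i$ be the corresponding row blocks of $(AA^T)^{-1}A$. Then $D_i=A_i^T\tilde A_i$ and $s_i=1/\|\tilde A_i\|$. For a general starting point $x^0$, Algorithm \ref{alg1} with $\alpha=2$ reads
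\begin{align*}
r^k&=P_{Q_i}\big(A_ix^k+s_i\tilde A_i(x^0-x^k)\big)-A_ix^k,\\
x^{k+1}&=x^k+\frac{(A_i+s_i\tilde A_i)^Tr^k}{1+s_i},
\end{align*}
where $i$ is drawn with probability proportional to $1+\|\tilde A_i\|$. Once the $\tilde A_i$ have been computed, a step touches one row block of each of two matrices. All parameters are determined by $A$.

As an illustration, take a connected graph with a root and $m\ge2$ further nodes. We look for the $\R^d$-valued flow of least Euclidean norm whose net outflow at each node $i$ other than the root lies in a closed convex set $Q_i$. The rows of the reduced incidence matrix have the grounded Laplacian as their Gram matrix. Hence $1/s_i^2=\deg(i)R_i$, where $R_i$ is the effective resistance between $i$ and the root. By Theorem \ref{mainthm}, for $\varepsilon\le1/2$ the optimal dimension-free number of projections onto $Q_i$ has order
\[
1+\frac{\ln(1/\varepsilon)}{\artanh\big((\deg(i)R_i)^{-1/2}\big)}
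\]
on every such graph. For a path rooted at one end, the total has order $m^{3/2}\ln(1/\varepsilon)$.

\subsection{Convex feasibility}\label{feas}

Now let the nonzero closed subspaces $N_i$ be arbitrary, so that $s_i=0$ is allowed. The choice $N_i=H$ covers all closed convex sets. Given weights $w_i>0$, define in $H\times\mathbf N$
\begin{align*}
\tilde C_i&=\{(x,v):x+w_i^{-1/2}v_i\in C_i\},\\
\tilde N_i&=\{(a,w_i^{-1/2}\iota_ia):a\in N_i\}.
\end{align*}
The sets $\tilde C_i$ are admissible for the $\tilde N_i$, and a projection onto $\tilde C_i$ costs one projection onto $C_i$. The squared distance from $(a,w_i^{-1/2}\iota_ia)$ to $\sum_{j\ne i}\tilde N_j$ is at least $(s_i^2+1/w_i)\|a\|^2$. So the $\tilde N_i$ form a configuration, and its constant $\tilde S$ satisfies
\begin{equation}\label{Stilde}
\tilde S\le\sum_{i=1}^m\Big(1+\sqrt{\frac{1+w_i}{1+w_is_i^2}}\Big).
\end{equation}
The first component of the projection of $(x,0)$ onto $\bigcap_i\tilde C_i$ is the minimizer of
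\begin{equation}\label{prox}
y\mapsto\|y-x\|^2+\sum_iw_i\dist^2(y,C_i),
\end{equation}
and the squared distance from $(x,0)$ to this intersection is the minimum value. Thus our algorithms minimize the regularized proximity function \eqref{prox}, whether or not the $C_i$ intersect.

\begin{corollary}\label{cor}
Assume that $C=\bigcap_iC_i\ne\emptyset$ and that
\[
\dist^2(y,C)\le\sum_iw_i\dist^2(y,C_i)\quad\text{for all }y\in H .
\]
Let $x^+$ be the first component of the point obtained by $\lceil2\tilde S\rceil$ steps of Algorithm \ref{alg1}, with $\alpha=2$, for the sets $\tilde C_i$ and the starting point $(x,0)$. Then $\Ex\dist^2(x^+,C)\le\frac12\dist^2(x,C)$.
\end{corollary}

\begin{proof}
Let $y$ minimize \eqref{prox} and let $z=P_Cy$. Since $x-y=\sum_iw_i(y-P_{C_i}y)$,
\[
\ip{x-y}{y-z}\ge\sum_iw_i\dist^2(y,C_i)\ge\|y-z\|^2 .
\]
Also $\ip{z-P_Cx}{y-z}\ge0$. Therefore $\ip{x-P_Cx}{y-z}\ge2\|y-z\|^2$, which gives $\dist(y,C)\le\frac12\dist(x,C)$. The minimum of \eqref{prox} is at most $\dist^2(x,C)$, so Theorem \ref{thm1} yields $\Ex\|x^+-y\|^2\le e^{-4}\dist^2(x,C)$. The claim follows from Minkowski's inequality and $(\frac12+e^{-2})^2<\frac12$.
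\end{proof}

By \eqref{Stilde}, a set with a large regularity weight $w_i$ is still cheap if its normal space is well separated from the others. We do not claim that Corollary \ref{cor} is optimal.

\begin{remark}
Take $N_i=H$ and $w_i=w$, and suppose that $\chi=1+mw\ge2$. Then \eqref{prox} is a finite sum with condition number at most $\chi$. The lifted angles satisfy $\cot^2\tilde\theta_i=(m-1)w^2/(1+mw)$, so $\Lambda$ has order $m/\ln(1+\sqrt{m/\chi})$. This is of order $\sqrt{m\chi}$ for $\chi\ge m$, and of order $m/\ln(m/\chi)$ for $\chi\le m/2$. The two known regimes for finite sums, those of \cite{D,LZ,WS} and of \cite{HLOY}, thus appear as two ranges of formula \eqref{answer}, with the error measured in the lifted space.
\end{remark}

\section{Conclusion}

For best approximation from convex sets with independent normal spaces, one angle per set determines, up to absolute constants, how often a dimension-free randomized method must project onto that set. A single method meets all these counts together. For small angles, one random string of relaxed cutters in the mean is already within a factor $2+o(1)$ of the optimal total. Generalized relaxation lets parallel strings keep the same order of work in the range given by Theorem \ref{thm2}.

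Our methods need the dual vectors and exact projections or resolvents, so subgradient projections are not covered. The exact constant and the optimal number of rounds for a given number of processors remain open.

\end{document}
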